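\documentclass[conference, a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\mcX}{\mathcal{X}}
\newcommand{\mcY}{\mathcal{Y}}
\newcommand{\mcB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RM}{R_{\rm M}}
\newcommand{\EM}{E_{\rm M}}

\title{A Nearly Quadratic Lower Bound for Computing Marton's Error Exponent with a Black-Box Rate-Distortion Solver}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The AM-CD algorithm of Ye \textit{et al.} computes Marton's error exponent and its inverse by a line search over a slope, solving a sequence of rate-distortion problems at each slope.
We determine, up to logarithmic factors, how many such solves are needed in the worst case when the distortion matrix is accessed only through an exact rate-distortion solver.
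For a bounded distortion level and slope range, and an exponent $E$ bounded away from zero, AM-CD finds the inverse function to accuracy $\eps$ with $O(E\eps^{-2})$ calls.
We prove that, for every fixed $E>0$, any randomized algorithm needs $\Omega(\eps^{-2}/\log^2(1/\eps))$ calls.
This holds for bounded distortions and alphabets of size polynomial in $1/\eps$, even if one call returns an entire rate-distortion curve with its optimal test channels.
For $\log(1/\eps)\le E\le1/\eps$, larger alphabets give the bound $\Omega(E\eps^{-2}/\log(1/\eps))$.
We also show that the inner layer of AM-CD is exactly optimal when alphabets and distortions are unrestricted: enclosing its value in an interval of length $\eps$, using calls at the given slope, takes $\lceil E/\eps\rceil$ calls.
\end{abstract}

\section{Introduction}

Marton's error exponent \cite{marton} gives the best exponential decay of the excess-distortion probability in fixed-rate lossy compression.
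It is defined by an optimization over source distributions, with the rate-distortion (RD) function in the constraint.
The RD function itself is routinely computed by the Blahut-Arimoto (BA) algorithm \cite{blahut}.
Optimizing it over the source is harder, since Ahlswede showed that it can have local maxima that are not global \cite{ahlswede}.

Jitsumatsu \cite{jitsumatsu} reduced the computation of the inverse exponent to a search over two parameters.
Ye \textit{et al.} \cite{ye} then proposed Alternating Maximization with Constraint Decoupling (AM-CD).
Its outer layer searches over one parameter, the slope of the RD curve.
Its inner layer alternates between an update of the source and a call to an RD solver.
No convergence rate is given in \cite{ye}, but standard arguments show that each layer needs $O(1/\eps)$ steps for accuracy $\eps$, so that $O(\eps^{-2})$ calls suffice.
One might hope to do much better by accelerating the inner layer, choosing slopes adaptively, or reusing work between neighboring slopes.

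We show that such changes save at most logarithmic factors in the worst case, as long as the distortion matrix is accessed only through the solver.
At any fixed positive exponent, $\Omega(\eps^{-2}/\log^2(1/\eps))$ calls are necessary on alphabets of size polynomial in $1/\eps$ (Theorem~\ref{thm:main}).
The bound allows randomization, and it allows each call to solve the RD problem of the queried source at all slopes simultaneously.
For the inner layer alone, with unrestricted alphabets and distortions, we find the exact number of calls (Theorem~\ref{thm:inner}).

The closest lower bounds we know concern general convex functions.
Dragomir \textit{et al.} \cite{dragomir} ruled out acceleration under relative smoothness, using a specially constructed reference function.
Aguirre and Ostrovskii \cite{aguirre} proved that deterministic first-order methods need $\Omega(1/\eps)$ calls for functions that are smooth relative to the entropy.
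This class contains the inner objective of AM-CD, but a single convex problem of this kind cannot force a quadratic bound.
Basu \textit{et al.} \cite{basu} obtained product bounds in mixed-integer convex optimization by placing a hard problem on each integer fiber.

We borrow that plan from \cite{basu}, the chain of shifted hidden pieces from \cite{nemirovski,aguirre}, and the use of competing subalphabets from \cite{ahlswede}.
The new difficulty is that all slopes share one distortion matrix, and one call sees all of them.
Our construction places nearly $1/\eps$ chains, each of length nearly $1/\eps$, at different slopes, in such a way that a call advances only one chain by one step.

\section{Marton's Error Exponent}

Let $\mcX$ and $\mcY$ be alphabets of sizes $M$ and $N$, let $d_{ij}\ge0$ be a distortion matrix, and let $q$ be a source distribution of full support.
We call reproduction letters \emph{columns}.
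We assume $\Delta\ge\max_i\min_jd_{ij}$, so that the RD function $R(\Delta,p)$ is finite for every $p$.
Logarithms are natural, and $[n]=\{1,\dots,n\}$.
For a nonnegative vector $a$, we write $a(S)=\sum_{i\in S}a_i$ and $D(p\Vert a)=\sum_ip_i\log(p_i/a_i)$.

Marton's error exponent and its inverse function are
\begin{align*}
\EM(R,\Delta,q)&=\min_{p:\,R(\Delta,p)\ge R}D(p\Vert q),\\
\RM(E,\Delta,q)&=\max_{p\in\mcB}R(\Delta,p),
\end{align*}
where $\mcB=\{p:D(p\Vert q)\le E\}$ and an empty minimum is $+\infty$.
For a slope $\zeta\ge0$, define
\begin{equation}\label{eq:G}
G(p,\zeta)=\min_{r}\Big[-\sum_ip_i\log z_i\Big],\quad z_i=\sum_jr_je^{-\zeta d_{ij}},
\end{equation}
where $r$ ranges over distributions on $\mcY$.
The parametric formula $R(\Delta,p)=\sup_{\zeta\ge0}[G(p,\zeta)-\zeta\Delta]$ (see \cite{berger} or \cite[Lemma 2]{jitsumatsu}) gives
\begin{equation}\label{eq:V}
\RM=\sup_{\zeta\ge0}V(\zeta),\quad V(\zeta)=\max_{p\in\mcB}G(p,\zeta)-\zeta\Delta.
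\end{equation}

By strict concavity of the logarithm, all minimizers in \eqref{eq:G} have the same $z_i$ on the support of $p$.
They therefore define the same \emph{dual vector} $a_i=p_i/z_i$.
The optimality conditions are
\begin{equation}\label{eq:kkt}
c_j:=\sum_ia_ie^{-\zeta d_{ij}}\le1,\ \text{ with equality if }r_j>0.
\end{equation}
The models in \cite{ye} write these constraints as equalities for all $j$.
We keep the inequalities, which are what the iterates of AM-CD satisfy in general.

We call column $j$ \emph{active} if $c_j=1$, and we denote the set of active columns by $J(p,\zeta)$.
Deleting inactive columns changes neither the minimizers of \eqref{eq:G}, nor $a$, nor $J(p,\zeta)$.
Finally, Jensen's inequality and \eqref{eq:G} give
\begin{equation}\label{eq:sandwich}
-\log\max_j\sum_ip_ie^{-\zeta d_{ij}}\le G(p,\zeta)\le-\log\min_iz_i,
\end{equation}
where $z$ may be formed from any distribution $r$.

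\section{Black-Box Solver Model}

An algorithm knows $\mcX,\mcY,q,\Delta,E$ and the accuracy $\eps$.
It may use randomness and unlimited computation, but it learns about $d$ only through the following calls.
\begin{itemize}
\item A \emph{point call} submits a distribution $p$ and a slope $\zeta>0$.
It returns $J(p,\zeta)$ and the exact entries $d_{ij}$ with $p_i>0$ and $j\in J(p,\zeta)$.
\item A \emph{curve call} submits $p$.
It returns the answers to the point calls $(p,\zeta)$ for all $\zeta>0$.
\end{itemize}
A point call determines $G(p,\zeta)$, the dual vector, every optimal $r$, and the corresponding test channels $r_je^{-\zeta d_{ij}}/z_i$ on the support of $p$.
A curve call also determines $R(\cdot,p)$ at every distortion level.
The cost of an algorithm is its worst-case number of calls.

With exact inner solves, the AM-CD algorithm for the inverse function \cite[Algorithm 2]{ye} uses only point calls.
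At each slope we start it from $p^{(0)}=q$.
Its $t$-th call obtains the dual vector $a^{(t)}$ of $p^{(t-1)}$, after which it sets
\begin{equation}\label{eq:am}
\begin{aligned}
p^{(t)}&=\arg\min_{p\in\mcB}D(p\Vert a^{(t)}),\\
V_t(\zeta)&=-D(p^{(t)}\Vert a^{(t)})-\zeta\Delta.
\end{aligned}
\end{equation}
The following bound is our benchmark.
It is an instance of the usual analysis of alternating minimization \cite{tusnady}, and Appendix B gives the short proof.

\begin{theorem}\label{thm:upper}
For every $\zeta>0$ and $n\ge1$, we have $0\le V(\zeta)-V_n(\zeta)\le E/n$.
If the supremum in \eqref{eq:V} is attained in $[0,Z]$, then $Kn$ point calls give
\[
0\le\RM-\max_{k\in[K]}V_n(kZ/K)\le\frac{Z\Delta}{K}+\frac En.
\]
\end{theorem}

\section{Construction of the Hard Instances}

Throughout this section,
\[
\Delta=1,\quad R_0=\log\tfrac54,\quad \kappa(\zeta)=e^{-R_0-\zeta}.
\]
The source alphabet is a disjoint union $\mcX_0\cup\mcX_1\cup\dots\cup\mcX_K$, and $\mcY=\mcY_0\times\mcY_1$.
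The distortion of a letter in $\mcX_0$ depends only on the first component of the column.
The distortion of any other letter depends only on the second.

The part $\mcX_0$ carries most of the probability and keeps $V$ at the level $R_0$ over an interval of slopes.
Each other part $\mcX_k$ can raise $V$ above $R_0$, but only near its own slope $\zeta_k$.
Whether it does so is decided by the last column of a hidden chain.

\subsection{A Flat Baseline}
Let $\mcX_0=\mcY_0=\{1,2\}\times\mathbb Z_5$.
The distortion between $(\alpha,u)$ and $(\beta,u')$ is the entry indexed by $u'-u$ in the list $\rho_{\alpha\beta}$, where
\begin{gather*}
\rho_{11}=(1,1,1,1,2),\qquad \rho_{22}=(0,2,2,2,2),\\
\rho_{12}=\rho_{21}=(1,1,1,2,2).
\end{gather*}
Put $\tau=e^{-\zeta}$, $\lambda_1=\tau$ and $\lambda_2=2\tau-1$.
Averaging $e^{-\zeta d}$ over $u$, or over $u'$, gives
\[
(4\tau+\lambda_\alpha\lambda_\beta)/5=\kappa(\zeta)+\lambda_\alpha\lambda_\beta/5.
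\]
For $\zeta\ge\log2$, let $\pi_\zeta$ give the two blocks the masses $(1-2\tau)/(1-\tau)$ and $\tau/(1-\tau)$, uniformly within each block.
Under $\pi_\zeta$ the mean of $\lambda_\alpha$ is zero, so
\begin{equation}\label{eq:flat}
\sum_{i\in\mcX_0}\pi_\zeta(i)e^{-\zeta d_{ij'}}=\sum_{j\in\mcY_0}\pi_\zeta(j)e^{-\zeta d_{i'j}}=\kappa(\zeta)
\end{equation}
for all $i'\in\mcX_0$ and $j'\in\mcY_0$.
For $\zeta<\log2$, both $\lambda_\alpha$ are positive, and the uniform distribution on $\mcY_0$ gives $z_i\ge\kappa(\zeta)$ on $\mcX_0$.

\subsection{Hidden Chains at Separated Slopes}
The construction has parameters $K,h,B\in\mathbb N$, $\omega\in(0,1/10]$ and $m\in(0,1/2]$.
Set $C=2\cdot10^5$ and
\begin{gather*}
n=hK,\quad \sigma=\frac{\omega}{20(C+3)(K+1)},\quad \delta=\frac{\sigma}{n+1},\\
\zeta_k=1+20(C+3)\sigma k,\quad W_k=[\zeta_k-20\sigma,\ \zeta_k+20\sigma].
\end{gather*}
The windows $W_1,\dots,W_K$ are disjoint subsets of $[1,1+\omega]$.
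Define
\begin{gather*}
\psi(\zeta)=-\log\frac{1+e^{-2\zeta}}2,\\
f(\zeta)=\frac{\psi(\zeta)-R_0}{\zeta},\qquad g(\zeta)=\frac{R_0}\zeta,\\
\phi_l=1-f(\zeta_l)+\sigma,\qquad \gamma_l=1+g(\zeta_l)+\sigma.
\end{gather*}
The function $g$ decreases on $(0,\infty)$.
Appendix A shows that $f$ decreases on $[1,\infty)$ and that
\begin{gather}
f'\le-\tfrac1{20},\quad -\tfrac14\le g'\le-\tfrac1{20}\quad\text{on }[1,1.1],\label{eq:slopes}\\
0.65<\phi_l<0.69,\qquad 1.2<\gamma_l<1.23.\label{eq:sizes}
\end{gather}

For $l\in[K]$, the part $\mcX_l$ consists of the letters $i=(l,u,x)$ with $u\in\{0,1\}$ and $x\in[B]^h$.
The source $q$ equals $(1-m)\pi_1$ on $\mcX_0$ and spreads the remaining mass $m$ uniformly over the other letters.

The set $\mcY_1$ contains two kinds of elements.
The \emph{public} ones are $(k,b,0)$, with $k\in[K+1]$ and $b\in\{0,1\}$.
Their distortion at $i=(l,u,x)$ is
\[
d_{k,b}(i)=\begin{cases}\phi_l+2\cdot\one\{u\ne b\},&l<k\quad(\text{fine}),\\ \gamma_l,&l\ge k\quad(\text{coarse}).\end{cases}
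\]
Averaging $e^{-\zeta d_{k,b}(i)}$ over $b$, or over $u$, gives $\kappa(\zeta)e^{-\zeta\chi}$, where the \emph{excess} $\chi$ is
\begin{equation}\label{eq:excess}
\chi=\begin{cases}\sigma+f(\zeta)-f(\zeta_l),&l<k,\\ \sigma+g(\zeta_l)-g(\zeta),&l\ge k.\end{cases}
\end{equation}
Thus on $\mcX_l$ the coarse description has nonpositive excess to the left of $W_l$, and the fine one has nonpositive excess to its right.
At $\zeta_l$, both have excess $\sigma$.

The \emph{hidden} elements are $(k,b,s)$, with $k\in[K]$, $b\in\{0,1\}$ and $s\in[n+1]$.
They depend on labels $\xi_{k,s}\in[B]$, for $k\in[K]$ and $s\in[n]$, and on an index $k^\star\in\{0,\dots,K\}$.
These are the only data unknown to the algorithm.
For $s\le n$, let $S_{k,s}$ be the set of letters $(k,u,x)$ such that some coordinate of $x$ equals $\xi_{k,s}$.
Let $S_{k,n+1}=\mcX_k$ if $k=k^\star$, and $S_{k,n+1}=\emptyset$ otherwise.
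The distortion of $(k,b,s)$ at $i\notin\mcX_0$ is
\begin{equation}\label{eq:hidden}
d^\circ_{k,b}(i)+s\delta+\one\{i\in S_{k,s}\},
\end{equation}
where
\[
d^\circ_{k,b}(i)=\begin{cases}d_{k,b}(i)-7\sigma,&i\in\mcX_k,\\ d_{k,b}(i)+C\sigma,&i\notin\mcX_k.\end{cases}
\]
By \eqref{eq:sizes} and $(C+3)\sigma\le1/400$, all distortions outside $\mcX_0$, and all the numbers $d^\circ_{k,b}(i)$, lie in $[1/2,3]$.

The first lemma shows that $\RM$ reveals whether $k^\star=0$.

\begin{lemma}\label{lem:value}
Suppose that $2m\le E$, that $m\log(KB^h)\le E/2$, and that $D(\pi_\zeta\Vert\pi_1)\le E/2$ for all $\zeta\in[1,1+\omega]$.
Then, for every choice of labels, $\RM=R_0$ if $k^\star=0$, and $\RM\ge R_0+m\sigma/2$ otherwise.
In both cases the supremum in \eqref{eq:V} is attained in $[1,1.1]$.
\end{lemma}

\begin{proof}
Put $W_0=\emptyset$.
We first show that
\begin{equation}\label{eq:off}
V(\zeta)\le R_0\quad\text{for all }\zeta\notin W_{k^\star}.
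\end{equation}
Since $V(0)=0$, let $\zeta>0$.
Section IV-A supplies a distribution on $\mcY_0$ with $z_i\ge\kappa(\zeta)$ on $\mcX_0$.
It suffices to find one on $\mcY_1$ with $z_i\ge\kappa(\zeta)$ elsewhere, because their product then gives \eqref{eq:off} by \eqref{eq:sandwich}.

If $\zeta$ lies in no window, let $k-1$ be the number of windows to its left, and use $(k,b,0)$ with $b$ uniform.
By \eqref{eq:slopes} and monotonicity, every excess in \eqref{eq:excess} is at most $\sigma-20\sigma/20=0$.

If $\zeta\in W_k$ with $k\ne k^\star$, use $(k,b,n+1)$ with $b$ uniform.
Here $(n+1)\delta=\sigma$ and $S_{k,n+1}$ is empty.
On $\mcX_k$, the excess \eqref{eq:excess} is at most $\sigma+20\sigma/4=6\sigma$, and \eqref{eq:hidden} lowers it by $6\sigma$.
On $\mcX_l$ with $l\ne k$, we have $|\zeta-\zeta_l|\ge20(C+2)\sigma$.
The excess \eqref{eq:excess} is then at most $-(C+1)\sigma$, and \eqref{eq:hidden} raises it by $(C+1)\sigma$.
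This proves \eqref{eq:off}.

The distribution $\pi_1$ on $\mcX_0$ lies in $\mcB$, since $-\log(1-m)\le2m\le E$.
Hence \eqref{eq:sandwich} and \eqref{eq:flat} give $V(1)\ge R_0$, which settles the case $k^\star=0$.

Now let $k=k^\star\ge1$ and $\zeta=\zeta_k$.
Define a distribution $\nu$ on $\mcX_k$ by making $u,x_1,\dots,x_h$ independent, with $u$ uniform and each coordinate of $x$ drawn uniformly from the list $\xi_{k,1},\dots,\xi_{k,n}$.
For every $s\in[n+1]$,
\[
\nu(S_{k,s})\ge1-(1-1/n)^h\ge1-e^{-1/K}\ge1/(2K).
\]
By \eqref{eq:excess}, the $\nu$-mean of $e^{-\zeta d}$ equals $\kappa(\zeta)e^{-\zeta\sigma}$ for every public element.
Hidden elements of other chains have larger distortion on $\mcX_k$ than their public counterparts.
For $(k,b,s)$ with $s\ge1$, the mean is multiplied by at most
\[
e^{7\zeta\sigma}\big[1-(1-e^{-\zeta})\nu(S_{k,s})\big]\le e^{8\sigma-1/(4K)}\le1.
\]
Therefore $p=(1-m)\pi_\zeta+m\nu$ satisfies, for every column $j$,
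\[
\sum_ip_ie^{-\zeta d_{ij}}\le\kappa(\zeta)(1-m+me^{-\zeta\sigma})\le\kappa(\zeta)e^{-m\sigma/2}.
\]
Moreover, $D(p\Vert q)\le D(\pi_\zeta\Vert\pi_1)+m\log(KB^h)\le E$.
So \eqref{eq:sandwich} yields $V(\zeta_k)\ge R_0+m\sigma/2$.
By \eqref{eq:off} and continuity, $V$ attains its supremum in $W_k$.
\end{proof}

The second lemma limits what a call can reveal.
Its conclusions do not involve the slope, which is why it applies to curve calls.

\begin{lemma}\label{lem:hide}
Let $p(\mcX\setminus\mcX_0)>0$.
Suppose that, for some $\zeta>0$, a column with second component $(k,b,s)$, $s\ge1$, lies in $J(p,\zeta)$.
Then
\begin{gather}
p(\mcX_k)>\tfrac12\,p(\mcX\setminus\mcX_0),\label{eq:majority}\\
p(S_{k,s'})\ge e^{-10}\delta\,p(\mcX_k)\quad\text{for all }1\le s'<s.\label{eq:hit}
\end{gather}
\end{lemma}

\begin{proof}
Let $a$ be the dual vector at $(p,\zeta)$.
For $y\in\mcY_1$, let $c(y)$ be the contribution of the letters outside $\mcX_0$ to the sum in \eqref{eq:kkt}.
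The remaining contribution does not depend on $y$, so $(k,b,s)$ maximizes $c$.

For $i\notin\mcX_0$, put $v_i=a_ie^{-\zeta d^\circ_{k,b}(i)}$.
Let $A=v(\mcX_k)$ and $A'=\sum_{l\in[K]\setminus\{k\}}v(\mcX_l)$, so that $A+A'>0$.
For every $s'\ge1$,
\begin{equation}\label{eq:cs}
c(k,b,s')=e^{-\zeta s'\delta}\big[A+A'-(1-e^{-\zeta})v(S_{k,s'})\big].
\end{equation}
In particular, $\max c\le A+A'$.
On the other hand,
\begin{align*}
c(k,b,0)&=e^{-7\zeta\sigma}A+e^{C\zeta\sigma}A'\\
&\ge A+A'+\zeta\sigma(CA'-7A).
\end{align*}
It follows that $A'\le7A/C$ and $A>0$.

Next we bound the slope.
We have $A=e^{-\zeta(\gamma_k-7\sigma)}a(\mcX_k)$, and \eqref{eq:sizes} gives $\gamma_k-7\sigma-\phi_k\ge1/2$.
Averaging $c(K+1,b',0)$ over $b'$ therefore shows that
\[
(1+7/C)A\ge\max c\ge\tfrac12e^{-\zeta\phi_k}a(\mcX_k)\ge\tfrac12e^{\zeta/2}A.
\]
Hence $\zeta<2$.

Outside $\mcX_0$, both $z_i$ and $e^{-\zeta d^\circ_{k,b}(i)}$ lie in $[e^{-3\zeta},e^{-\zeta/2}]$.
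Thus
\begin{equation}\label{eq:ratio}
e^{-5}p_i\le v_i\le e^5p_i.
\end{equation}
Together with $A'\le7A/C$ and $7e^{10}<C$, this proves \eqref{eq:majority}.

Finally, let $1\le s'<s$.
From \eqref{eq:cs} and $c(k,b,s)\ge c(k,b,s')$ we obtain
\[
(1-e^{-\zeta})v(S_{k,s'})\ge(1-e^{-\zeta\delta})A\ge\delta(1-e^{-\zeta})A,
\]
where the last step uses concavity of $1-e^{-x}$.
Now \eqref{eq:ratio} gives \eqref{eq:hit}.
\end{proof}

\section{Lower Bounds and Discussions}

\subsection{Marton's Error Exponent and Its Inverse Function}

\begin{theorem}\label{thm:main}
For every $E_0>0$ there are $c_0,\eps_0>0$ with the following property.
Let $0<\eps\le\eps_0$, $E_0\le E\le1/\eps$ and $\theta=E/\log(1/\eps)$.
There exist alphabets, a source $q$, and a family of distortion matrices with entries in $[0,3]$ such that, at $\Delta=1$:
\begin{enumerate}
\item Every member satisfies either $\RM=R_0$ or $\RM\ge R_0+\eps$, and has a maximizing slope in $[1,1.1]$.
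\item Any randomized algorithm that decides between these cases with probability at least $2/3$ on every member needs more than
\[
c_0\min\{\theta,\theta^2\}\,\eps^{-2}
\]
curve calls in the worst case.
\end{enumerate}
If $\theta\le1$, the alphabet sizes are $M=O(\eps^{-5})$ and $N=O(\eps^{-2})$.
\end{theorem}

\textit{Sketch of Proof:}
Choose the labels at random.
By \eqref{eq:majority}, a call sees hidden columns of at most one chain.
By \eqref{eq:hit}, it moves at most one step along that chain, unless it guesses an unseen label.
To detect $k^\star$, the algorithm must reach the ends of a constant fraction of the chains, which takes $\Omega(Kn)$ calls.
The full proof is in Appendix B.

By Theorem~\ref{thm:upper}, AM-CD decides between the two cases with $O(E\eps^{-2})$ point calls.
The upper and lower bounds therefore differ by a factor $O(\log^2(1/\eps))$ for fixed $E$, and by $O(\log(1/\eps))$ for $\log(1/\eps)\le E\le1/\eps$.

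\begin{remark}
The lower bound applies to any estimate of $\RM$ with error less than $\eps/2$.
It also applies to the exponent itself.
For every $R\in(R_0,R_0+\eps]$, we have $\EM(R,1,q)=+\infty$ in the first case and $\EM(R,1,q)\le E$ in the second.
So the bound holds for evaluating $\EM$ at $R_0+\eps/2$, even with a rate tolerance of $\eps/3$ and any finite additive error.
\end{remark}

\subsection{The Subproblem at a Fixed Slope}
For the inner layer, the constant in Theorem~\ref{thm:upper} cannot be improved.
By rescaling $d$, it is enough to consider $\zeta=1$.

\begin{theorem}\label{thm:inner}
Let $E,\eps>0$.
Consider randomized algorithms that make point calls only at $\zeta=1$ and, with probability at least $2/3$, output an interval of length $\eps$ containing $V(1)$.
Over all finite alphabets, sources and distortion matrices, the least worst-case number of calls is exactly $\lceil E/\eps\rceil$.
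It is attained by the iteration \eqref{eq:am}.
\end{theorem}

The proof, given in Appendix B, uses a single chain of nested sets and large distortions.

\begin{remark}
These theorems count solver calls.
They do not bound the running time of methods that work directly with the entries of $d$, such as the method of \cite{jitsumatsu}.
The hard alphabets grow as $\eps$ decreases, and the constant $c_0$ is very small.
Theorem~\ref{thm:main} is thus an asymptotic worst-case statement, and it leaves room for faster methods on particular sources such as those tested in \cite{ye}.
\end{remark}

\section{Conclusion}
When the distortion matrix is accessed only through an RD solver, the inverse of Marton's error exponent requires $\eps^{-2+o(1)}$ calls in the worst case, for a fixed positive exponent and a bounded distortion level and slope range.
The costs of the two layers of AM-CD therefore multiply for every algorithm in this model, up to logarithmic factors.
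We have not determined whether those factors can be saved.

\appendices

\section{Properties of Functions $f(\zeta)$ and $g(\zeta)$}
We use the values
\begin{gather*}
0.223<R_0<0.224,\qquad 0.566<\psi(1)<0.567,\\
\psi'(1)=2/(1+e^2)<0.239.
\end{gather*}
The function $\psi$ is increasing and concave, so $\psi(\zeta)-\zeta\psi'(\zeta)$ is nondecreasing.
Its value at $\zeta=1$ exceeds $R_0+1/10$.
Hence, for $\zeta\ge1$,
\[
f'(\zeta)=-\frac{\psi(\zeta)-\zeta\psi'(\zeta)-R_0}{\zeta^2}\le-\frac1{10\zeta^2}.
\]
Together with $g'(\zeta)=-R_0/\zeta^2$, this proves \eqref{eq:slopes} and the monotonicity of $f$.

On $[1,1.1]$ we have $0.3109<f(1)/1.1\le f\le f(1)<0.344$ and $0.202<g<0.224$.
Since $\sigma<10^{-7}$, these bounds give \eqref{eq:sizes}.

\section{Proofs of Theorems 1, 2 and 3}

\subsubsection{Proof of Theorem 1}
Fix $\zeta$, write $G(p)=G(p,\zeta)$, and let $p^\star$ maximize $G$ on $\mcB$.
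Put $G_t=-D(p^{(t)}\Vert a^{(t)})$.
Since $\mcB$ is convex, the Pythagorean inequality for information projections \cite{csiszar} gives
\begin{equation}\label{eq:pyth}
D(p\Vert a^{(t)})\ge D(p\Vert p^{(t)})-G_t\quad\text{for all }p\in\mcB.
\end{equation}
Taking $p=q$ shows inductively that all iterates have full support.

For every $z$ of the form in \eqref{eq:G}, condition \eqref{eq:kkt} gives $\sum_ia^{(t)}_iz_i\le1$.
Jensen's inequality then yields $G_t\le G(p^{(t)})$.
Also $G(p^{(t)})=-D(p^{(t)}\Vert a^{(t+1)})\le G_{t+1}$.
So $G_t$ is nondecreasing and at most $G(p^\star)$.

Let $z^{(t)}_i=p^{(t-1)}_i/a^{(t)}_i$.
By \eqref{eq:G},
\begin{align*}
D(p^\star\Vert a^{(t)})&=D(p^\star\Vert p^{(t-1)})+\sum_ip_i^\star\log z_i^{(t)}\\
&\le D(p^\star\Vert p^{(t-1)})-G(p^\star).
\end{align*}
Combining this with \eqref{eq:pyth},
\[
G(p^\star)-G_t\le D(p^\star\Vert p^{(t-1)})-D(p^\star\Vert p^{(t)}).
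\]
Summing over $t\le n$ gives $n(G(p^\star)-G_n)\le D(p^\star\Vert q)\le E$.

Finally, $G(p,\zeta)$ is nondecreasing in $\zeta$ because $d\ge0$.
Rounding a maximizing slope up to the grid therefore lowers $V$ by at most $Z\Delta/K$. \hfill$\square$

\subsubsection{Proof of Theorem 2}
Implied constants depend only on $E_0$, and $\eps$ is small in terms of $E_0$.

\emph{Parameters.}
Since $\pi_1$ has full support, we can fix $\omega\in(0,1/10]$ with $D(\pi_\zeta\Vert\pi_1)\le E_0/2$ on $[1,1+\omega]$.
Set
\begin{gather*}
h=\lceil\theta\rceil,\quad m=\frac{\theta}{18h},\quad K=\Big\lfloor\frac{m\omega}{40(C+3)\eps}\Big\rfloor-1,\\
B=\big\lceil20e^{10}Knh/\delta\big\rceil.
\end{gather*}
Then $\min\{\theta,1\}/36\le m\le1/18$, so $m/\eps\to\infty$ uniformly in $E\ge E_0$.
Hence $K\ge1$ and $K=\Theta(m/\eps)$.
The choice of $K$ also ensures $m\sigma/2\ge\eps$.

We have $h,K\le1/\eps$ and $B=O(h^3K^4)$, so $KB\le\eps^{-9}$.
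Consequently,
\[
m\log(KB^h)\le9mh\log(1/\eps)=E/2.
\]
Also $2m\le\theta\le E$.
Lemma~\ref{lem:value} now proves the first assertion for the family of all choices of labels and $k^\star$.
If $\theta\le1$, then $h=1$, $M=O(K^5)$ and $N=O(K^2)$.
Since
\[
Kn=hK^2=\Omega\Big(\frac{\theta^2}{h\eps^2}\Big)=\Omega\Big(\frac{\min\{\theta,\theta^2\}}{\eps^2}\Big),
\]
it remains to rule out algorithms that make at most $Kn/10$ calls.

\emph{A simulated solver.}
Fix $k^\star$, and draw the labels independently and uniformly from $[B]$.
The simulator keeps counters $s_1,\dots,s_K$, initially zero.
If a query $p$ is supported on $\mcX_0$, the true answer does not depend on the unknown data, and the simulator returns it.
Otherwise it does the following.
\begin{enumerate}
\item If some $k$ satisfies \eqref{eq:majority} and $s_k\le n$, it increases $s_k$ by one.
There is at most one such $k$.
\item It answers the curve call for the submatrix formed by the columns whose second component is public or is a hidden $(l,b,s)$ with $s\le s_l$.
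\end{enumerate}
Call a query \emph{lucky} if it raises a counter $s_k$ to a value $s\le n$ and $p(S_{k,s})\ge e^{-10}\delta\,p(\mcX_k)$.

The simulator does not read $\xi_{k,s}$ until $s_k$ reaches $s$.
Given the history up to and including that query, the label is therefore uniform, and the conditional mean of $p(S_{k,s})$ is at most $hp(\mcX_k)/B$.
By Markov's inequality and a union bound, the probability that some query is lucky is at most
\[
Kn\,e^{10}h/(\delta B)\le1/20.
\]

Consider a query that is not lucky and not supported on $\mcX_0$.
By Lemma~\ref{lem:hide}, a hidden column that is active at any slope must belong to the chain $k$ satisfying \eqref{eq:majority}.
Its index $s$ is at most the updated $s_k$: this is trivial if $s_k=n+1$, and follows from \eqref{eq:hit} with $s'=s_k$ otherwise.
Thus all omitted columns are inactive at all slopes, and the simulated answer is the true one.
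For each $k^\star$, the true and simulated runs therefore agree with probability at least $19/20$.

\emph{Indistinguishability.}
Use the same labels and random bits for all values of $k^\star$.
The matrices for $k^\star=0$ and $k^\star=k$ differ only in the columns with second component $(k,b,n+1)$.
So their simulated runs agree unless $s_k$ reaches $n+1$ in the run with $k^\star=0$.
In that run at most $K/10$ counters reach $n+1$.
Hence there is a $k$ for which the two simulated runs differ with probability at most $1/10$.

For this $k$, the true runs with $k^\star=0$ and $k^\star=k$ differ with probability at most $1/10+2/20=1/5$.
Success probability $2/3$ on every member would require the probabilities of answering ``$\RM=R_0$'' in these two runs to differ by at least $1/3$.
This is a contradiction. \hfill$\square$

\subsubsection{Proof of Theorem 3}
Theorem~\ref{thm:upper} shows that $\lceil E/\eps\rceil$ calls suffice.
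At least one call is necessary, since adding a constant to $d$ shifts $V(1)$ by that constant.
It remains to rule out $n$ calls when $1\le n<E/\eps$.

Fix $\delta>0$ with $(n+1)\delta<\min\{1,E/n-\eps\}$.
For a large integer $B$, set
\[
\Lambda=\log\frac{\delta B}{40en}>0,\qquad m=\frac{E}{n\log B}\le1.
\]
Let $q$ be uniform on $\mcX=[B]^n$, let $\mcY=[n+1]$, and let $\Delta=\Lambda+1$.
Draw $x^\star\in\mcX$ uniformly.
For $s\le n$, let $S_s$ be the set of strings that agree with $x^\star$ in the first $s$ positions.
We compare the cases $S_{n+1}=\emptyset$ and $S_{n+1}=\{x^\star\}$, with
\[
d(x,s)=s\delta+\Lambda\,\one\{x\in S_s\}.
\]

In the first case, column $n+1$ gives $V(1)+\Delta\le(n+1)\delta$.
In the second case, $z_{x^\star}\le e^{-\Lambda}$ for every $r$.
Mix $q$ with a point mass of weight $m$ at $x^\star$.
By convexity, the mixture has divergence at most $mn\log B=E$ from $q$, so $V(1)+\Delta\ge m\Lambda$.
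Since $m\Lambda\to E/n$ as $B\to\infty$, the two cases are separated by more than $\eps$ for large $B$.
A correct interval then distinguishes them.

Suppose that a column $s'>s$ is active for a query $p$ with dual vector $a$.
Then $c_{s'}\ge c_s$, which implies
\[
a(S_s)\ge(1-e^{-\delta})\,a(\mcX).
\]
Since $p_i\le a_i\le e^{\Lambda+1}p_i$, this forces $p(S_s)\ge\delta e^{-\Lambda-1}/2$.

Simulate the $s$-th call using only the columns $1,\dots,s$.
The $s$-th query is then independent of $x^\star_s,\dots,x^\star_n$, so the mean of $p(S_s)$ is at most $1/B$.
By Markov's inequality, in either case the simulation differs from the true run with probability at most $2ne^{\Lambda+1}/(\delta B)=1/20$.
The simulation never reads column $n+1$, so it is the same in both cases.
The two true runs thus differ with probability at most $1/10<1/3$, and $n$ calls do not suffice. \hfill$\square$

\end{document}
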